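# Recovery of Gaussian-Shaped QAM Signals in Colored Noise: Optimality of Roy's Eigenvector under Lattice Hardness with Few Noise-Only Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $m$ sensors observes $p$ samples of an unknown waveform in complex Gaussian noise of unknown covariance, together with $n=m+\alpha$ noise-only samples. We study recovery of the waveform in the worst case over the channel and the noise covariance. We take $m\le p$ proportional to $p$, $0\le\alpha=o(p)$, and total signal-to-noise ratio (SNR) $\omega\sim\kappa mp/(\alpha+1)$. For arbitrary waveforms, the eigenvector belonging to Roy's largest root is asymptotically minimax. Its error tends to $1/(1+\kappa)$ when $n=m$, and to $1/\max(1,\kappa-1)$ when $\alpha\to\infty$.

Our main result concerns independent symbols from a Gaussian-shaped QAM constellation with spacing of order $p^{-\delta}$, where $0<\delta<1/2$ and $\alpha+1=o(p^{1-2\delta})$. Exhaustive search then has vanishing error. We assume that the continuous learning with errors problem is hard, which follows from the worst-case quantum hardness of standard lattice problems. Under this assumption, no polynomial-time receiver improves on Roy's eigenvector by any positive constant. In particular, for $\alpha\to\infty$ the eigenvalue phase transition $\kappa=2$ is the exact computational threshold for recovery. The same conclusion holds for a nearly square, negatively spiked complex Wishart model.

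## I. Introduction

A receiver that does not know the covariance of its noise usually estimates it from noise-only samples and uses the estimate to whiten the remaining data. With $m$ sensors, $p$ signal-bearing samples and $n$ noise-only samples, the result is an $F$-matrix. Its largest eigenvalue, Roy's largest root, is used to detect a signal, and the associated eigenvector is used to recover the waveform. When the dimensions grow proportionally with $m/n$ bounded away from one, both undergo a Baik–Ben Arous–Péché (BBP) phase transition [2]–[5]. The eigenvector is asymptotically orthogonal to the waveform until the SNR passes an explicit threshold.

That threshold diverges as $m/n\to1$. Dharmawansa, Atapattu, Evans and Debbah [1] found the exact distribution of Roy's root for a non-random rank-one signal. They deduced that, for $n=m$, the test needs a total SNR of order $p^2$ rather than $p$. This describes one statistic only. For real data, tests that use all the eigenvalues have non-trivial power at SNR of order $p$ even when $m/n\to1$ [6].

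We ask whether the divergent threshold is the true limit for *recovery*. The question has a statistical part and a computational part, because practical waveforms are modulated. A receiver that searches over the constellation can work far below the eigenvalue threshold, but the search takes exponential time.

It is widely conjectured that efficient algorithms cannot beat the BBP threshold in many spiked models. The evidence that locates the threshold exactly comes mainly from restricted classes of algorithms. Low-degree polynomials fail below it in the spiked Wishart model, including for negative spikes [7], and in the spiked Wigner model [8]. An exact computational error tradeoff is derived in [9] from a strengthened low-degree conjecture. Reductions from planted clique and its variants cover all efficient algorithms, but they give the order of the threshold in sparse problems rather than its constant [10], [11]. For binary symbols with unknown covariance and no noise-only samples, a statistical–computational gap is conjectured in [12].

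The closest work based on worst-case hardness is that of Bruna, Regev, Song and Tang [13] on continuous learning with errors (CLWE); see also [14]. They show that a Gaussian distribution discretized along a hidden direction is hard to distinguish from an ordinary Gaussian. In our terms this is a real-valued problem with $n=0$. Lattice problems have also been proposed as a source of hardness for MIMO decoding [15]. These results do not cover $n\ge m$. There the noise-only samples partly reveal the hidden direction, and efficient receivers achieve a non-trivial error.

We determine that error exactly when $n-m=o(p)$. Theorem 2 shows, with no computational assumption, that Roy's eigenvector is asymptotically minimax over arbitrary waveforms. Theorem 3 shows that, if CLWE is hard, it remains optimal among polynomial-time receivers for Gaussian-shaped QAM of polynomially small spacing, in a range where exhaustive search is asymptotically perfect. To our knowledge, this is the first time that a BBP threshold and the error curve above it have been derived as exact computational limits from a worst-case assumption, in a model with independent symbols and a statistical–computational gap.

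The divergence of the threshold is what makes the proof possible, since at such an SNR even a fine constellation can be resolved by search. The proof also uses the many small, closely spaced eigenvalues of a nearly square Wishart matrix. The data say almost nothing about the direction of the signal inside a cluster of such eigenvalues, and we place one CLWE secret in many clusters at once. Hiding a lattice secret in the uncertainty left by side information is a familiar idea in cryptography; see, e.g., [16]. To cover receivers that are not invariant, we use the priors of Kiefer and Schwartz [17].

Section II sets up the problem. Section III treats a negatively spiked Wishart matrix and states the reduction from CLWE. Section IV applies these results to colored noise, and Section V concludes. The longer proofs are in the appendices.

*Notation:* $(\cdot)^H$ is the Hermitian transpose, $\mathrm j=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm. A standard Gaussian array has independent $\mathcal{CN}(0,1)$ entries. $\mathcal{CW}_p(d,C)$ is the complex Wishart law with $d$ degrees of freedom and covariance $C$. $\Gamma_a$ is a gamma variable with shape $a$ and unit scale. We write $a\asymp b$ if $a/b$ stays between two positive constants, TV for total variation distance, and w.h.p. for "with probability tending to one".

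## II. Recovery Problem Formulation

The receiver observes
$$
X=as^H+\Sigma^{1/2}G_1\in\mathbb C^{m\times p},\qquad Z=\Sigma^{1/2}G_2\in\mathbb C^{m\times n}, \tag{1}
$$
where $G_1,G_2$ are independent and standard Gaussian. The channel $a$, the covariance $\Sigma\succ0$ and the waveform $s$ are unknown. We normalize $\|s\|=1$, so that the total SNR $a^H\Sigma^{-1}a$ is the non-centrality parameter of [1]. Throughout,
$$
\alpha=n-m\ge0,\qquad d=p+\alpha,\qquad N=n+p=m+d .
$$

A receiver outputs a unit vector $\hat s$ and incurs the loss $1-|\hat s^Hs|^2$. The non-zero eigenvalues of
$$
R=X^H(ZZ^H)^{-1}X
$$
are those of the non-central $F$-matrix of [1]. We call the leading eigenvector of $R$ *Roy's eigenvector*. By invariance, its mean loss depends on $(a,\Sigma,s)$ only through the SNR $\omega$, and we denote it by $\mathcal E_{\rm Roy}(\omega)$.

**Definition 1.** Let $\Lambda=\Delta(\mathbb Z+\mathrm j\mathbb Z)$, and let $\mathcal D_\Delta$ be the distribution on $\Lambda$ with weights proportional to $e^{-|c|^2}$. A *shaped QAM waveform* is $s=c/\|c\|$, where $c\sim\mathcal D_\Delta^{\otimes p}$. On the negligible event $c=0$, $s$ is a fixed unit vector.

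This is the Maxwell–Boltzmann shaping of [18]. The symbols are uncoded, and the receiver knows $\Delta$. We consider two risks:
$$
\mathcal E_{\rm all}(\hat s;\omega)=\sup_{s}\ \sup_{a^H\Sigma^{-1}a\ge\omega}\mathbb E\{1-|\hat s^Hs|^2\},\qquad
\mathcal E_{\rm QAM}(\hat s;\omega)=\sup_{a^H\Sigma^{-1}a\ge\omega}\mathbb E\{1-|\hat s^Hs|^2\}.
$$
In the second, the expectation also averages over a shaped QAM waveform.

An algorithm is *efficient* if it is given by randomized circuits of polynomial size, which may depend on the dimensions, the SNR and $\Delta$. This includes all polynomial-time algorithms. As is customary for CLWE, we describe algorithms in exact arithmetic and understand real numbers to be carried to polynomially many bits. Our reductions use only linear algebra and sampling from continuous and one-dimensional discrete Gaussians.

**Definition 2** ([13]). The problem $\mathrm{CLWE}(k,\beta)$ is to distinguish two sources of independent samples $(y,z)$, where $y\sim\mathcal N(0,I_k/2\pi)$.

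- In the *planted* case, $z=2\sqrt k\,y^Tw_0+e \bmod 1$. Here $e\sim\mathcal N(0,\beta^2/2\pi)$, and $w_0\in\mathbb R^k$ is a uniformly random unit vector shared by all samples.
- In the *null* case, $z$ is uniform modulo $1$ and independent of $y$.

**Assumption 1.** For every constant $C>0$, every efficient algorithm has distinguishing advantage $o(1)$ for $\mathrm{CLWE}(k,k^{-C})$ as $k\to\infty$.

The main theorem of [13] gives a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP in dimension $k$, with approximation factor $\tilde O(k/\beta)$. Assumption 1 therefore holds unless polynomial-size quantum circuits approximate those problems within polynomial factors in infinitely many dimensions.

## III. The Negatively Spiked Wishart Matrix

For a unit vector $s$ and $\theta>0$, put
$$
\mathcal W_\theta(s)=\mathcal{CW}_p\big(d,(I+\theta ss^H)^{-1}\big).
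$$
This is the spiked Wishart law with spike $-\theta/(1+\theta)$. In this section $W\sim\mathcal W_\theta(s)$ has eigenvalues $\mu_1<\dots<\mu_p$, and the regime of interest is
$$
p\to\infty,\qquad \alpha=o(p),\qquad (\alpha+1)\theta/p\to\kappa\in(0,\infty). \tag{2}
$$
For fixed $\alpha$, this is the spiked hard edge studied in [19].

### A. Preliminaries

For a non-zero positive semi-definite matrix $H$ with leading unit eigenvector $v$, write $q(H)=|v^Hs|^2$. Let $D_\tau=I+(e^{\tau/2}-1)ss^H$.

**Lemma 1.** *The function $\phi_H(\tau)=\log\|D_\tau HD_\tau\|$ is convex, and $q(D_\tau HD_\tau)$ is a subgradient at $\tau$.*

*Proof:* We have $e^{\phi_H(\tau)}=\max_{\|y\|=1}\|D_\tau H^{1/2}y\|^2$. Each function in this maximum has the form $A+Be^\tau$ with $A,B\ge0$, and so is log-convex. Its logarithmic derivative is the squared cosine of the angle between $D_\tau H^{1/2}y$ and $s$. At a maximizer, $D_\tau H^{1/2}y$ is a leading eigenvector. ∎

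**Lemma 2.** *Let $J\to\infty$ with $\alpha\le J=o(p)$. There is an absolute constant $C$ such that, w.h.p.,*
$$
\frac{J^2}{Cp}\le\mu_J\le\frac{CJ^2}{p},\qquad \sum_{i>J}\frac1{\mu_i}\le\frac{2p}{J}.
$$
*If also $J/(\alpha+1)\to\infty$, then $\mu_1/\mu_J\to0$ in probability.*

*Proof:* See Appendix A. ∎

**Lemma 3.** *Let $s$ be uniform on the unit sphere, and let $u$ be its coordinate vector in an eigenbasis of $W$. Given $W$, the density of $u$ is*
$$
\pi_\mu(u)\propto\exp\Big(-\theta\sum_i\mu_i|u_i|^2\Big).
$$
*The means $\bar q_i=\mathbb E\{|u_i|^2\mid\mu\}$ are non-increasing in $i$, and $\bar q_i\le1/(\theta(\mu_i-\mu_1))$ for $i>1$. Every estimator based on $W$ satisfies*
$$
\mathbb E|\hat s^Hs|^2\le Q(\theta):=\mathbb E\,q(W^{-1}).
$$

*Proof:* The density of $W$ depends on $s$ only through $e^{-\theta s^HWs}$, which gives $\pi_\mu$. Fix $i<l$ and condition on the other coordinates. Then $|u_l|^2$ is exponential with rate $\theta(\mu_l-\mu_i)$, truncated to $[0,|u_i|^2+|u_l|^2]$. Its mean is at most half the length of this interval, and at most the reciprocal of the rate. This proves both claims about $\bar q_i$.

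The phases of the $u_i$ are independent and uniform. Hence $\mathbb E\{ss^H\mid W\}$ is diagonal in the eigenbasis, with largest entry $\bar q_1$. Finally, $\mathbb E\bar q_1=Q(\theta)$. ∎

**Proposition 1.** *Assume (2). If $H$ is a random positive semi-definite matrix with $\|H-W^{-1}\|=o_P(\|W^{-1}\|)$, then $q(H)-q(W^{-1})\to0$ in probability. If $\alpha\to\infty$, then*
$$
q(W^{-1})\to1-\frac1{\max(1,\kappa-1)}\quad\text{in probability.}
$$

*Proof:* See Appendix A. ∎

This limit is obtained formally by letting the aspect ratio tend to one in the classical overlap formula [20]. The BBP condition $\theta^2/(1+\theta)^2>p/d$ becomes $\kappa>2$.

### B. The Reduction from CLWE

**Theorem 1.** *Assume (2), and let $k$, $\Delta\ge1/p$ and $0<\beta\le1/p$ satisfy*
$$
k\to\infty,\qquad(\alpha+1)k^3=o(p),\qquad\Delta^2(k^4+\log p)\to0. \tag{3}
$$
*There is an algorithm of size polynomial in $p$ that takes $2p$ samples of $\mathrm{CLWE}(k,\beta)$ and outputs a matrix $W$ and a unit vector $\hat t$. These can be coupled with a unit vector $s$ so that:*

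1. *$|\hat t^Hs|\to1$ in probability.*
2. *The pair $(s,W)$ is within $o(1)$ in TV of a pair for which $W\sim\mathcal W_\theta(s)$ given $s$. In that pair, $s$ is a shaped QAM waveform in the planted case and is uniform on the sphere in the null case.*

*Proof:* See Appendix B. ∎

Theorem 1 is unconditional. The vector $\hat t$ lets the reduction measure the accuracy of any estimator, and this is why we obtain an exact error curve. We apply the theorem under the condition
$$
\Delta\asymp p^{-\delta},\qquad\alpha+1=o(p^{1-2\delta}),\qquad\text{for a fixed }\delta\in(0,\tfrac12). \tag{4}
$$

**Corollary 1.** *Assume (2), (4) and Assumption 1. Let $s$ be a shaped QAM waveform and $W\sim\mathcal W_\theta(s)$. Every efficient estimator satisfies $\mathbb E|\hat s^Hs|^2\le Q(\theta)+o(1)$. The eigenvector of the smallest eigenvalue of $W$ attains $Q(\theta)$.*

*Proof:* Take $k=\lfloor p^{\delta/3}\rfloor$ and $\beta=k^{-4/\delta}$. Then (3) holds, $\beta\le1/p$ for large $p$, and $p$ is polynomial in $k$. Run the algorithm of Theorem 1, apply the estimator to $W$, and declare "planted" with probability $|\hat s^H\hat t|^2$.

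In the planted case this happens with probability $\mathbb E|\hat s^Hs|^2+o(1)$, computed for shaped QAM. In the null case it happens with probability at most $Q(\theta)+o(1)$, by Lemma 3. A constant excess for infinitely many $p$ would contradict Assumption 1. The last claim holds because the law of $q(W^{-1})$ does not depend on $s$. ∎

## IV. Optimality of the Leading Eigenvector Based Receiver

### A. Finite Dimensional Analysis

Take $\Sigma=I$ and $s=e_1$, without loss of generality. Apply to all samples a unitary matrix that sends the first column $x_1$ of $X$ to $\|x_1\|e_1$. The other columns remain standard Gaussian and independent of $x_1$. Hence
$$
R=D_\tau R_0D_\tau,\qquad e^\tau=\|x_1\|^2\sim\Gamma_{m+\nu},\qquad\nu\sim\mathrm{Poisson}(\omega), \tag{5}
$$
where $R_0$ is independent of $\tau$ and its law does not depend on $\omega$. It follows that the distribution of Roy's root determines the error of Roy's eigenvector.

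**Proposition 2.** *Let $\min(n,p)\ge m$, and let $L(\omega)=\mathbb E\log\|R\|$. Then $\mathcal E_{\rm Roy}$ is non-increasing, and*
$$
1-\mathcal E_{\rm Roy}(\omega)=(m+\omega)L'(\omega)+\omega L''(\omega).
$$
*For $n=m$,*
$$
\mathcal E_{\rm Roy}(\omega)=\mathbb E\,\frac{m(p-1)}{mp+\nu},\qquad\nu\sim\mathrm{Poisson}(\omega). \tag{6}
$$

*Proof:* Monotonicity follows from (5) and Lemma 1.

Put $f(r)=\mathbb E\phi_{R_0}(\log r)$ and $f_i=\mathbb Ef(\Gamma_{m+i})$. By Lemma 1, the mean of $q(R)$ given $\|x_1\|^2=r$ is $rf'(r)$ for almost every $r$. Integration by parts against the gamma density gives
$$
\mathbb Eq(R)=\mathbb E\{(m+\nu)(f_{\nu+1}-f_\nu)\}.
$$
Since $L=\mathbb Ef_\nu$, we have $L'=\mathbb E(f_{\nu+1}-f_\nu)$ and $\omega(L'+L'')=\mathbb E\{\nu(f_{\nu+1}-f_\nu)\}$. This proves the identity.

For $n=m$, [1, Corollary 2] states that $\|R\|/(1+\|R\|)$ has c.d.f. $x^{mp}e^{-\omega(1-x)}$ on $[0,1]$. Comparing powers of $\omega$ shows that its c.d.f. given $\nu=i$ is $x^{mp+i}$. Therefore $f_{i+1}-f_i=1/(mp+i)$, which gives (6). ∎

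The next result converts a Wishart matrix into raw array data. Lower bounds for the Wishart model then apply to every receiver, whether or not it is invariant.

**Proposition 3.** *There is an efficient map $W\mapsto(X,Z)$, not depending on $s$, with the following properties when $W\sim\mathcal W_\theta(s)$.*

1. *The pair $(X,Z)$ follows (1), with $(a,\Sigma)$ drawn from a distribution that does not depend on $s$. Under this distribution, $a^H\Sigma^{-1}a\sim\theta\Gamma_m$.*
2. *$R=W^{-1/2}GG^HW^{-1/2}$, where $G\in\mathbb C^{p\times m}$ is standard Gaussian and independent of $W$.*

*Proof:* See Appendix C. ∎

### B. High Dimensional Analysis

Now let $p\to\infty$ with
$$
m\le p,\qquad m/p\to c_1\in(0,1],\qquad\alpha=o(p), \tag{7}
$$
$$
(\alpha+1)\,\omega/(mp)\to\kappa\in(0,\infty). \tag{8}
$$
When $\alpha\to\infty$, the critical per-sample SNR quoted in [1] is asymptotic to $2m/\alpha$. This corresponds to $\kappa=2$.

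**Theorem 2.** *Under (7) and (8), the infimum over all receivers satisfies*
$$
\inf_{\hat s}\mathcal E_{\rm all}(\hat s;\omega)=\mathcal E_{\rm Roy}(\omega)+o(1).
$$
*Moreover,*
$$
\mathcal E_{\rm Roy}(\omega)\to
\begin{cases}
1/(1+\kappa), & n=m,\\[2pt]
1/\max(1,\kappa-1), & n-m\to\infty .
\end{cases} \tag{9}
$$

*Proof:* Put $\theta=(1+m^{-1/3})\omega/m$. Then (2) holds and $\Pr\{\theta\Gamma_m<\omega\}\to0$. We first show that
$$
\mathcal E_{\rm Roy}(\omega)=1-Q(\theta)+o(1). \tag{10}
$$

Let $R'$ be the matrix in Proposition 3(2). Let $\Pi$ project onto the eigenvectors of $\mu_1,\dots,\mu_J$, where $J=\lceil\sqrt{(\alpha+1)p}\,\rceil$. Lemma 2 gives $\|W^{-1/2}(I-\Pi)\|=o_P(\|W^{-1/2}\|)$. We also have $\|G\|^2=O_P(m)$. Since $J=o(m)$, $\|\Pi(GG^H/m-I)\Pi\|\to0$ in probability. Together these give
$$
\|R'/m-W^{-1}\|=o_P(\|W^{-1}\|).
$$

By Proposition 3(1), $R'$ has the representation (5) with random SNR $\theta\Gamma_m$. Since $\omega/m\to\infty$, we have $e^\tau/\omega\to1$ in probability, both for this SNR and for the fixed SNR $\omega$. The matrix $R$ at SNR $\omega$ can therefore be coupled with $R'$ so that $\|R-R'\|=o_P(\|R'\|)$. Proposition 1, applied to $H=R/m$, proves (10).

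Now compose any receiver with the map of Proposition 3. This gives an estimator based on $W$. For uniform $s$, its mean loss is at least $1-Q(\theta)$ by Lemma 3. Its mean loss is also at most $\mathcal E_{\rm all}(\hat s;\omega)+\Pr\{\theta\Gamma_m<\omega\}$. With (10), this proves the lower bound.

Roy's eigenvector has risk $\mathcal E_{\rm Roy}(\omega)$, by the monotonicity in Proposition 2. The limits (9) follow from (6), (10) and Proposition 1. ∎

Our main result shows that modulation removes this limit statistically but, under Assumption 1, leaves it unchanged computationally.

**Theorem 3.** *Assume (4) and (7), and let the signal be a shaped QAM waveform.*

1. *If $\omega/p^{1+2\delta}\to\infty$, which is the case under (8), then an exhaustive search has $\mathcal E_{\rm QAM}(\hat s;\omega)\to0$.*
2. *Under (8) and Assumption 1, every efficient receiver satisfies*
$$
\mathcal E_{\rm QAM}(\hat s;\omega)\ge\mathcal E_{\rm Roy}(\omega)-o(1).
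$$
*Roy's eigenvector is efficient and has risk $\mathcal E_{\rm Roy}(\omega)$.*

*Proof:* Part 1 is proved in Appendix D. For part 2, take $\theta$ as in the preceding proof and compose the receiver with the map of Proposition 3. The result is an efficient estimator based on $W$, so its mean loss is at least $1-Q(\theta)-o(1)$ by Corollary 1. The pair $(a,\Sigma)$ is independent of $s$, so this mean loss is at most $\mathcal E_{\rm QAM}(\hat s;\omega)+o(1)$. Now apply (10). ∎

For $n=m$, efficient recovery thus needs an SNR of order $p^2$, the order found in [1] for Roy's test. Exhaustive search needs only $\omega\gg p^{1+2\delta}$, and $\delta$ may be arbitrarily small. For $n-m\to\infty$ and $\kappa\le2$, the risk of every efficient receiver tends to one, while that of exhaustive search tends to zero.

Combining part 1 with Proposition 3, with $m=p$, shows that the spike in Corollary 1 can also be recovered with vanishing error. The Wishart model therefore has the same gap.

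Gaussian shaping arises without being designed in the MIMO radar model of [1], where the effective signal is a sum over $N_T$ transmit antennas. Consider a broadside target and transmit codes that are unknown to the receiver.

**Corollary 2.** *Let $s=c/\|c\|$, where $c_i=N_T^{-1/2}\sum_{l=1}^{N_T}c_{li}$ and the $c_{li}$ are independent uniform QPSK symbols $(\pm1\pm\mathrm j)/\sqrt2$. Suppose that $N_T$ is even and $N_T\asymp p^{2\delta}$, with $1/4<\delta<1/2$. Then Theorem 3 holds for this waveform, with $\Delta=\sqrt{2/N_T}$.*

*Proof:* The real and imaginary parts of $c_i$ are independent and lie in $\Delta\mathbb Z$. By Stirling's formula, each takes a value $z$ with $|z|\le N_T^{1/4}$ with probability
$$
\Delta\pi^{-1/2}e^{-z^2}\big(1+O((1+z^4)/N_T)\big).
$$
The remaining tails are smaller than any power of $1/N_T$. The squared Hellinger distance from $\mathcal D_\Delta$ is therefore $O(N_T^{-2})$ per symbol. The TV distance for the whole block is $O(\sqrt p/N_T)=o(1)$. ∎

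## V. Conclusion

When the noise-only samples barely suffice to invert the sample covariance, Roy's eigenvector is asymptotically minimax for recovering an arbitrary waveform. Under the CLWE assumption and condition (4), it is also optimal among efficient receivers for Gaussian-shaped QAM, although exhaustive search has vanishing error. This identifies both the computational threshold and the error above it. The reduction needs Gaussian shaping and a spacing that tends to zero. It does not address a fixed constellation, such as QPSK from a single antenna, or a ratio $m/n$ bounded away from one.

## Appendix A: Proofs of Lemma 2 and Proposition 1

*The unspiked edge.* Let $W_0\sim\mathcal{CW}_p(p+J,I)$ with $J\to\infty$ and $J=o(p)$. Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $(J^2/p)W_0^{-1}$. Let $\varrho$ be the Marchenko–Pastur law on $[0,4]$, whose moments are the Catalan numbers $C_r$. We claim that, in probability,
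$$
\frac1J\sum_i\xi_i\,\delta_{\xi_i}\to\varrho\ \text{ weakly},\qquad\xi_1\to4. \tag{11}
$$

The reciprocity law for complex Wishart moments [21] states that, for integers $0\le r<J$,
$$
\mathbb E\operatorname{tr}W_0^{-(r+1)}=\frac{\mathbb E\operatorname{tr}W_0^{r}}{\prod_{i=-r}^{r}(J+i)}. \tag{12}
$$
For fixed $r$ we have $\mathbb E\operatorname{tr}W_0^r\sim C_rp^{r+1}$, so $J^{-1}\mathbb E\sum_i\xi_i^{r+1}\to C_r$. The eigenvalues form a determinantal projection process, so $\operatorname{Var}\sum_i f(\xi_i)\le\mathbb E\sum_i f(\xi_i)^2$. Thus $J^{-1}\sum_i\xi_i^{r+1}$ has variance $O(1/J)$. This proves the first limit in (11), and shows that $\xi_1\ge4-o_P(1)$.

Next take $r=\lfloor\sqrt J\rfloor$. Gaussian concentration of the largest singular value gives $\mathbb E(\|W_0\|/p)^r\le(4+o(1))^r$. By (12),
$$
\mathbb E\xi_1^{r+1}\le\frac{J^{2r+2}}{(J-r)^{2r+1}}(4+o(1))^r=O(J)\,(4+o(1))^r .
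$$
Markov's inequality completes the proof of (11).

*Proof of Lemma 2.* Compress $W$ to a fixed subspace of codimension $J'$ that is orthogonal to $s$. The result has law $\mathcal{CW}_{p-J'}(d,I)$, with $J'+\alpha$ excess degrees of freedom. Its eigenvalues $\mu_i'$ satisfy $\mu_i\le\mu'_i\le\mu_{i+J'}$. We apply (11) to three such compressions.

- With $J'=J-1$, we get $\mu_J\ge\mu_1'\ge(J-1)^2/(5p)$ w.h.p.
- With $J'=J$, convergence of the total mass gives $\sum_{i>J}\mu_i^{-1}\le\sum_i1/\mu_i'\le2p/J$ w.h.p.
- For an absolute $c_0>0$, w.h.p. at least $c_0(J'+\alpha)$ of the $\xi_i$ lie in $[1,5]$. With $J'=\lceil J/c_0\rceil$, this gives $\mu_J\le\mu'_J\le(J'+\alpha)^2/(p-J')$.

For the last assertion of the lemma, bound $\mu_1$ by $\mu_{J''}$ with $J''=\lceil\sqrt{J(\alpha+1)}\,\rceil$. ∎

*Proof of Proposition 1.* Write $W^{-1}=D_{\tau_0}W_0^{-1}D_{\tau_0}$, where $e^{\tau_0}=1+\theta$ and $W_0\sim\mathcal{CW}_p(d,I)$. This matrix has the same spectrum as
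$$
W_0^{-1}+\theta\,W_0^{-1/2}ss^HW_0^{-1/2}. \tag{13}
$$
Let $v$ be the coordinate vector of $s$ in an eigenbasis of $W_0^{-1}$, with eigenvalues in decreasing order. We may take $v$ uniform on the sphere and independent of the eigenvalues. By passing to subsequences, it suffices to treat constant $\alpha$ and $\alpha\to\infty$.

Suppose that $\alpha$ is constant. The second eigenvalue of (13) is at most $\|W_0^{-1}\|$, and the first is at least $\|W_0^{-1}\|(1+\theta|v_1|^2)$. The variable $\theta|v_1|^2$ converges in law to an exponential variable with positive mean. The relative spectral gap of $W^{-1}$ is therefore bounded below in probability. The Davis–Kahan theorem gives the claim.

Suppose that $\alpha\to\infty$, and use (11) with $J=\alpha$. The number $(\alpha^2/p)\|W^{-1}\|$ is the root $\zeta>\xi_1$ of
$$
\theta\sum_i\frac{\xi_i|v_i|^2}{\zeta-\xi_i}=1 .
$$
For fixed $\zeta>4$, the left side has variance $O_P(1/\alpha)$ given the eigenvalues. By (11), it converges in probability to
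$$
\kappa\int\frac{\varrho(d\xi)}{\zeta-\xi}=\frac\kappa2\Big(1-\sqrt{1-4/\zeta}\Big).
$$
The left side is decreasing in $\zeta$. Hence the root converges to $\zeta(\kappa)$, which equals $4$ for $\kappa\le2$ and $\kappa^2/(\kappa-1)$ for $\kappa>2$.

Replacing $1+\theta$ by $(1+\theta)e^\tau$ shows that, for each fixed $\tau$,
$$
\phi_{W^{-1}}(\tau)+\log(\alpha^2/p)\to\log\zeta(\kappa e^\tau).
$$
The same limit holds with $H$ in place of $W^{-1}$. The limit is differentiable in $\tau$, with derivative $1-1/\max(1,\kappa-1)$ at zero. By Lemma 1, $q(W^{-1})$ and $q(H)$ lie between the corresponding left and right difference quotients. Both therefore converge to this derivative. ∎

## Appendix B: Proof of Theorem 1

Put
$$
\ell=k+1,\quad K=2(\alpha+1)\ell^3,\quad x_0=\frac{4k\Delta^2}{\pi},\quad\sigma=\frac{\Delta\beta}{\sqrt\pi},\quad\varsigma=\sqrt{1-\sigma^2}.
$$
By (2) and (3), $K=o(p)$ and $\theta K/p\asymp\ell^3$. Lemma 2 gives, w.h.p.,
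$$
\mu_1\le\tfrac12\mu_K,\qquad\mu_{2K}=O(\mu_K),\qquad\theta\mu_{2K}=O(K\ell^3),\qquad\sum_{i>K}\frac1{\theta\mu_i}=O(\ell^{-3}). \tag{14}
$$

**Step 1: an auxiliary sample.** The algorithm draws its own sample from the model of Lemma 3 and keeps $(\mu,u)$. It splits $\{K+1,\dots,2K\}$ into consecutive blocks of size $\ell$. It then selects the half of these blocks on which $\mu$ has the smallest oscillation (maximum minus minimum). Call the selected blocks $B_1,B_2,\dots$ and their union $B$, so that $|B|=K/2$. The oscillations of all blocks sum to at most $\mu_{2K}$. Hence
$$
\operatorname{osc}_{B_l}\mu\le2\ell\mu_{2K}/K\quad\text{for every selected block}. \tag{15}
$$

Write
$$
u=\sqrt{1-x}\,f+\sqrt x\,h,
$$
where $h$ is a unit vector supported on $B$ and $f$ is a unit vector supported outside $B$. We claim that
$$
x\to0\ \text{in probability},\qquad x\ge2x_0\ \text{w.h.p.} \tag{16}
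$$
Lemma 3 and (14) give $\sum_{i>K}\bar q_i=O(\ell^{-3})$ w.h.p., which proves the first statement.

For the second, condition on $\mu$ and on the coordinates outside $\{1,\dots,K\}\cup B$. Condition also on the directions of $u$ within each of the two sets $\{1,\dots,K\}$ and $B$. Their total squared mass $r$ is then fixed, and $r\ge1/2$ w.h.p. The conditional density of $x$ is proportional to
$$
x^{K/2-1}(r-x)^{K-1}e^{-b_1x},\qquad0\le b_1\le\theta\mu_{2K}.
$$
For $x\le1/4$, its logarithmic derivative is at least $(K/2-1)/x-4K-\theta\mu_{2K}$. By (14), the density is increasing on $(0,x_1)$ for some $x_1\asymp\ell^{-3}$. Therefore
$$
\Pr\{x<2x_0\}\le2x_0/x_1+o(1)=O(k^4\Delta^2)+o(1)\to0 .
$$
This proves (16). If $x\notin[2x_0,1/2]$, the algorithm stops with an arbitrary output.

**Step 2: the lattice samples.** Combine the CLWE samples in pairs, replacing $(y,z),(y',z')$ by $\sqrt\pi(y+\mathrm jy')$ and $\Delta(z+\mathrm jz')$. This gives a standard Gaussian matrix $V_0\in\mathbb C^{p\times k}$ and a vector modulo $\Lambda^p$. In the planted case, the vector is $\sqrt{x_0}\,V_0w_0+\sigma e$, with $e$ standard Gaussian.

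Append a fresh Gaussian column $v'$ to obtain $V=[V_0,v']$, and add $\sqrt{\varsigma^2x-x_0}\,v'$ to the vector. Call the result $z_*$. In the planted case,
$$
z_*=\varsigma\sqrt x\,Vw+\sigma e \bmod\Lambda^p
$$
for an unknown unit vector $w\in\mathbb R^\ell$. In the null case, $z_*$ is uniform and independent of $V$.

The algorithm draws $t\in\mathbb C^p$ with weights proportional to $e^{-\|t\|^2}$, subject to $\varsigma\sqrt{1-x}\,t+z_*\in\Lambda^p$. This can be done one real coordinate at a time. For the analysis, define
$$
c^\circ=\sqrt{1-x}\,t+\sqrt x\,Vw,\qquad c=\varsigma c^\circ+\sigma e,\qquad s^\circ=\frac{c^\circ}{\|c^\circ\|},\qquad s=\frac c{\|c\|}. \tag{17}
$$
In the null case, use any fixed unit vector $w$ and a fresh Gaussian $e$ in (17).

By Poisson summation, the normalizing constant for $t$ is independent of $z_*$ up to a factor $1+O(pe^{-1/\Delta^2})=1+o(1)$. In the null case, $(t,V,e)$ thus has the standard Gaussian density up to such a factor. In the planted case, $c\in\Lambda^p$. Up to such a factor, the joint density of $(c,V,e)$ is then proportional to the Gaussian one restricted to $c\in\Lambda^p$.

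At a cost of $o(1)$ in TV, we may therefore work with the following law, given $(\mu,u)$ and $w$:

- $c\sim\mathcal D_\Delta^{\otimes p}$ in the planted case, and $c$ is standard Gaussian in the null case;
- in both cases, $(t,V,e)$ is standard Gaussian conditioned on the value of $c$ in (17).

By (16), we may use this law on the stopping event as well. Under it,
$$
c^\circ=\varsigma c+\sigma g',\qquad t=\sqrt{1-x}\,c^\circ+\sqrt x\,g, \tag{18}
$$
where $g,g'$ are standard Gaussian, and $c$, $g$, $g'$ and $(\mu,u)$ are independent.

Poisson summation also shows that $\mathcal D_\Delta$ has second moment $1+o(1/p)$ and bounded fourth moment. Hence, in both cases,
$$
\|c^\circ\|^2=p+O_P(\sqrt p),\qquad1-|s^Hs^\circ|^2=O_P(\sigma^2). \tag{19}
$$
With $\hat t=t/\|t\|$, part 1 of the theorem follows from (16), (18) and (19).

**Step 3: the output.** Apply Gram–Schmidt to $[t,V]$ to obtain $[\hat t,V_\perp]$. Draw independent Haar unitary $\ell\times\ell$ matrices $O_l$, one for each selected block. Let $T\in\mathbb C^{p\times\ell}$ equal $\|h_{B_l}\|O_l$ on the rows $B_l$, and zero on all other rows. Then $T^HT=I$ and $T^Hf=0$.

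Draw a unitary matrix $U$ uniformly subject to $U\hat t=f$ and $UV_\perp=T$. The algorithm outputs $\hat t$ and
$$
W=U^H\operatorname{diag}(\mu)\,U .
$$

By (17), $s^\circ$ lies in the span of $t$ and the columns of $V$. Up to a phase, we can write $s^\circ=\sqrt{1-x'}\,\hat t+\sqrt{x'}\,V_\perp w'$, where $x'\in[0,1]$ and the unit vector $w'$ are independent of the $O_l$. Up to the same phase, the coordinate vector of $s^\circ$ in the eigenbasis of $W$ is
$$
u'=\sqrt{1-x'}\,f+\sqrt{x'}\,Tw' .
$$

Let $O$ act as $O_l$ on $B_l$ and as the identity elsewhere. Given all variables from Steps 1 and 2, the blocks of $Tw'$ are independent and uniform on spheres of radii $\|h_{B_l}\|$. Thus $Tw'$ has the same conditional law as $Oh$. In law, $u'$ is obtained from $u$ by first replacing $x$ with $x'$ and then applying an independent $O$.

We now condition on $(c,c^\circ)$. We show that each of these two operations changes the law of $(\mu,u)$ by $o_P(1)$ in TV.

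**Step 4: replacing $x$ with $x'$.** We use the following fact. If a smooth density $\varphi$ on $\mathbb R$ has Fisher information $\mathcal I$, then shifting it by $\epsilon$ moves it in TV by at most $|\epsilon|\int|\varphi'|\le|\epsilon|\sqrt{\mathcal I}$.

Split $g$ into its coordinate $g_1$ along $s^\circ$ and its orthogonal part $g_\perp$. By (18),
$$
\log\frac{x'}{1-x'}=\log\frac x{1-x}+\log\frac{\|g_\perp\|^2}{\|c^\circ\|^2}-\log\Big|1+\sqrt{\frac x{1-x}}\,\frac{g_1}{\|c^\circ\|}\Big|^2 .
$$
The last term is $o_P(p^{-1/2})$ by (16), and it is independent of $g_\perp$. The density of $\log\|g_\perp\|^2$ has Fisher information $p-1$. We may therefore delete the last term at a cost of $o_P(1)$ in TV. What remains is a shift of $y=\log(x/(1-x))$ by an amount that is $O_P(p^{-1/2})$, by (19), and is independent of $(\mu,u)$.

Given $(\mu,f,h)$, the density of $y$ is proportional to $x^{a_1}(1-x)^{a_2}e^{-b_2x}$. Here $a_1=K/2$, $a_2=p-K/2$, and $b_2$ is a real constant. Its score is
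$$
\psi=a_1(1-x)-a_2x-b_2x(1-x).
$$
Using $dx/dy=x(1-x)$, we find
$$
-\frac{d\psi}{dy}=a_1(1-x)^2+a_2x^2-(1-2x)\psi .
$$
Integration by parts shows that $(1-2x)\psi$ has the same conditional mean as $2x(1-x)\ge0$. The Fisher information is therefore at most $K/2+p\,\mathbb E\{x^2\mid\mu,f,h\}$. Its expectation is $o(p)$ by (16). The remaining shift thus costs $o_P(1)$ in TV.

**Step 5: rotating within the blocks.** Let $M=\operatorname{diag}(\mu)$. For fixed $\mu$ and $O$, the relative entropy of the law of $Ou$ with respect to $\pi_\mu$ is
$$
\theta\,\mathbb E\{(Ou)^HM(Ou)-u^HMu\mid\mu,O\}.
$$
Let $\bar\mu_l$ be the average of $\mu$ on $B_l$. Averaging over $O$ gives
$$
\theta\sum_l\sum_{i\in B_l}(\bar\mu_l-\mu_i)\,\bar q_i\ \le\ \theta\ell\sum_l(\operatorname{osc}_{B_l}\mu)(\operatorname{osc}_{B_l}\bar q).
$$
The inequality uses $\sum_{i\in B_l}(\bar\mu_l-\mu_i)=0$.

By Lemma 3, $\bar q_i$ is monotone, so its oscillations sum to at most $\bar q_K\le1/(\theta(\mu_K-\mu_1))$. With (15) and (14), the average relative entropy is w.h.p. at most
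$$
\frac{2\ell^2\mu_{2K}}{K(\mu_K-\mu_1)}=O(\ell^2/K)=O(1/\ell).
$$
Convexity of relative entropy and Pinsker's inequality show that this operation costs $o(1)$ in TV.

**Step 6: the law of $W$.** By Steps 4 and 5, given $(c,c^\circ)$, the law of $(\mu,|u_1'|,\dots,|u_p'|)$ is within $o_P(1)$ of its law under $\mathcal W_\theta(s^\circ)$. These quantities determine $W$ up to conjugation by a unitary matrix that fixes $s^\circ$.

The law $\mathcal W_\theta(s^\circ)$ is invariant under such conjugations. So is the conditional law of the output, because the conditional law of $(t,V)$ is invariant and Step 3 is equivariant. Hence the conditional law of $W$ is within $o_P(1)$ of $\mathcal W_\theta(s^\circ)$ in TV.

Finally, the relative entropy between $\mathcal W_\theta(s^\circ)$ and $\mathcal W_\theta(s)$ is
$$
\frac{d\,\theta^2}{1+\theta}\big(1-|s^Hs^\circ|^2\big)=O_P(p^2\sigma^2)=o_P(1),
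$$
by (19) and $\sigma\le\Delta/p$. Since $s=c/\|c\|$ has the required law in each case, part 2 follows. ∎

## Appendix C: Proof of Proposition 3

*The map.* Draw a Haar unitary $d\times d$ matrix $[U_1,U_2]$, where $U_1$ has $p$ columns, and put $A=U_1W^{1/2}$. The density of $A$ is proportional to $\exp(-\operatorname{tr}A(I+\theta ss^H)A^H)$.

Draw a standard Gaussian $A'\in\mathbb C^{d\times n}$. Let $P$ be the projection onto the $m$-dimensional kernel of $[A,A']$. Let the columns of $F\in\mathbb C^{N\times m}$ be a uniformly random orthonormal basis of this kernel. Draw $S\sim\mathcal{CW}_m(N-1,I)$ independently, and output
$$
Y=[X,Z]=S^{1/2}F^H .
$$

*Part 2.* The matrix $R$ is unchanged when $Y$ is multiplied on the left by an invertible matrix. We may therefore compute it from any basis of the kernel. A vector $(v,v')$ lies in the kernel exactly when
$$
U_2^HA'v'=0\qquad\text{and}\qquad v=-W^{-1/2}U_1^HA'v' .
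$$
Choose the basis whose lower block $F_2\in\mathbb C^{n\times m}$ is an orthonormal basis of $\ker(U_2^HA')$. Its upper block is $W^{-1/2}G$, where $G=-U_1^HA'F_2$. The matrices $U_1^HA'$, $U_2^HA'$ and $W$ are independent, so $G$ is standard Gaussian and independent of $W$. In this basis $ZZ^H=I$, and $R=W^{-1/2}GG^HW^{-1/2}$.

*Part 1.* Let $\bar s=(s,0)\in\mathbb C^N$, $b=\bar s^HP\bar s$ and $z=\theta/(1+\theta)$. Write $[A,A']=TE^H$, where $T$ is $d\times d$ and $E$ has orthonormal columns. Lebesgue measure is proportional to $|\det T|^{2m}\,dT\,dE$. Integrating out $T$ shows that the density of $P$ relative to the uniform law is proportional to
$$
\det\big(E^H(I+\theta\bar s\bar s^H)E\big)^{-N}=(1+\theta(1-b))^{-N}\propto(1-zb)^{-N}.
$$

For a standard Gaussian $Y$, the matrix $YY^H$ has law $\mathcal{CW}_m(N,I)$ and is independent of the uniform frame $F$. Our output therefore has density proportional to
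$$
e^{-\operatorname{tr}S}(\det S)^{-1}(1-zb)^{-N},\qquad S=YY^H,\quad b=(Y\bar s)^HS^{-1}(Y\bar s).
$$

We use a gamma integral together with the Gaussian integral of Kiefer and Schwartz [17]:
$$
(1-zb)^{-N}\propto\int_0^\infty r^{N-1}e^{-r/z}e^{rb}\,dr,\qquad
\frac{e^{rb}}{\det S}\propto\int_{\mathbb C^m}e^{-\eta^HS\eta+2\sqrt r\,\Re(\eta^HY\bar s)}\,d\eta .
$$
For fixed $(r,\eta)$, the resulting integrand is proportional to the density of model (1) with
$$
\Sigma=(I+\eta\eta^H)^{-1},\qquad a=\sqrt r\,\Sigma\eta .
$$

Put $\rho=\|\eta\|^2/(1+\|\eta\|^2)$. The SNR is $r\rho$, and the normalizing constant of the Gaussian density is proportional to $(1-\rho)^Ne^{r\rho}$. The radial part of $d\eta$ is proportional to $\rho^{m-1}(1-\rho)^{-m-1}d\rho$. The mixing density of $(r,\rho)$ is thus proportional to
$$
r^{N-1}e^{-r/z+r\rho}\rho^{m-1}(1-\rho)^{d-1},
$$
and the direction of $\eta$ is uniform. Neither depends on $s$.

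In the variables $\omega_1=r\rho$ and $\omega_2=r(1-\rho)$, the mixing density is proportional to
$$
\omega_1^{m-1}e^{-\omega_1/\theta}\,\omega_2^{d-1}e^{-\omega_2/z}.
$$
Hence the SNR $\omega_1$ has the law of $\theta\Gamma_m$. ∎

## Appendix D: Proof of Theorem 3(1)

Let $Y=[X,Z]$ and $P_\perp=I-Y^H(YY^H)^{-1}Y$. Regard vectors of $\mathbb C^p$ as vectors of $\mathbb C^N$ by appending zeros. The receiver minimizes $\|P_\perp v\|/\|v\|$ over all $v\in\Lambda^p$ with $0<\|v\|^2\le2p$, and outputs the normalized minimizer. By a volume bound, there are at most $(C/\Delta^2)^p$ candidates. The true symbol vector is among them w.h.p.

Condition on $s$, and take $\Sigma=I$ by invariance. The usual representation of Hotelling's statistic gives $\|P_\perp s\|^2=\Gamma_d/(\Gamma_d+\|Ys\|^2)$. Hence, uniformly over all SNRs at least $\omega$, w.h.p.
$$
\|P_\perp s\|^2\le\eta_p:=4d/\omega .
$$

Fix $\epsilon>0$, and suppose that the minimizer has loss at least $\epsilon$. Let $v_\perp$ be the unit vector along its component orthogonal to $s$. On the two events above, the triangle inequality gives $\|P_\perp v_\perp\|^2\le4\eta_p/\epsilon$.

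The law of $P_\perp$ is invariant under unitary maps of $\mathbb C^N$ that fix $s$. Its range therefore meets $s^\perp$ in a uniformly random subspace of dimension $d-1$. For each fixed candidate, it follows that $\|P_\perp v_\perp\|^2$ dominates a $\mathrm{Beta}(d-1,m)$ variable. For $0<y<1$, such a variable is at most $y$ with probability at most
$$
\binom{N-2}{d-1}y^{d-1}\le2^Ny^{p-1}.
$$

By a union bound, the probability of a loss of at least $\epsilon$ is at most
$$
(C/\Delta^2)^p\,2^N\,(4\eta_p/\epsilon)^{p-1}+o(1).
$$
This tends to zero, because $N=O(p)$, $\Delta^{-2}$ is polynomial in $p$, and $\eta_p/\Delta^2\asymp p^{1+2\delta}/\omega\to0$. Since $\epsilon$ is arbitrary, the risk tends to zero. ∎
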